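\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\p}{\partial}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

AMS 49J52, 26B05, 44A12

\begin{center}
{\large\bf WHEN THE STEKLOV SUBDIFFERENTIALS OF A LIPSCHITZ FUNCTION CONSIST OF ONE ELEMENT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Prudnikov's subdifferential of the second order is built from double Steklov integrals over shrinking convex sets. At a point where the function is twice differentiable it reduces to the Hessian \cite{P}. We show that this property is governed by the means of the Taylor remainder over hyperplanes. If the remainder is $O(|x|^2)$, the subdifferential consists of the corresponding matrix if and only if these means are $o(r^2)$ at the scale $r$. For an arbitrary Lipschitz function the same condition is necessary, and it becomes sufficient after inserting a logarithmic factor, which is optimal in the plane. A one-element subdifferential in $\R^n$ forces the pointwise remainder $o(|x|^{1+1/n})$, and this estimate is sharp. We also find an exact formula for the subdifferential of the first order. Optimality conditions, a chain rule and examples complete the paper.

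\section{Introduction}

The subdifferentials of Clarke \cite{C} and of Michel and Penot \cite{MP} replace the gradient of a Lipschitz function. Replacing the Hessian is harder. The generalized Hessian of \cite{HSN} requires a Lipschitz gradient, and the second-order subdifferential of \cite{MR} is a set-valued mapping rather than a set of matrices. Another way is to average the function before differentiating it. This was done for the first order in \cite{ENW} and for the second order in \cite{CLR}.

Prudnikov \cite{P} averaged over convex sets shrinking to the point $x_0$. He obtained a set of vectors $\Phi f(x_0)$ and a set of matrices $\Psi^2f(x_0)$. His main result on the second order, Theorem 3.2, says that $\Psi^2f(x_0)=\{A\}$ if the remainder
$$u(x)=f(x_0+x)-f(x_0)-p\cdot x-\tfrac12Ax\cdot x$$
is $o(|x|^2)$. The set $\Psi^2f$ was later applied to codifferentials \cite{P2} and exhausters \cite{P3}. We know of no earlier converse to this theorem and of no weakening of its hypothesis.

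Theorem \ref{main} below gives both. Let $\rho(r)$ be the largest smoothly weighted mean of $r^{-2}u(r\,\cdot)$ over a hyperplane, see (\ref{rho}).
\begin{itemize}
\item If $u=O(|x|^2)$, then $\Psi^2f(x_0)=\{A\}$ exactly when $\rho(r)\to0$.
\item For every Lipschitz function, $\Psi^2f(x_0)=\{A\}$ implies differentiability at $x_0$ and, with $p=f'(x_0)$, the relations $\rho(r)\to0$ and $u=o(|x|^{1+1/n})$.
\item For every Lipschitz function, $\rho(r)|\log r|^\kappa\to0$ implies $\Psi^2f(x_0)=\{A\}$. Here $\kappa=1$ for $n=2$ and $\kappa=3$ for $n\ge3$.
\end{itemize}
For $n\ge2$ the condition $O(|x|^2)$ and the exponent $1+1/n$ are best possible, and $\kappa$ cannot be less than $1$. We do not know the best $\kappa$ for $n\ge3$.

For the first order we prove that the closure of $\Phi f(x_0)$ is the Michel--Penot subdifferential of a radial mean of $f$. This replaces Theorem 2.2 of \cite{P}, which fails for $n\ge2$ (Example \ref{ex1}).

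Several tools have known origins. Lemma \ref{nec} combines a doubling argument for second differences, of the kind used for Whitney's inequality \cite{W}, with \L ojasiewicz's idea of the value of a distribution at a point \cite{L}. Lemma \ref{lp} is an $L^1$ counterpart of the average Fourier decay of convex bodies, proved by Podkorytov \cite{Po} in the plane and by Brandolini, Hofmann and Iosevich \cite{BHI} in general. Like them, we treat the cap of the body separately from the non-stationary part. We estimate the volumes of caps by Klartag's logarithmic Laplace transform method \cite{K}; a related count of caps appears in \cite{AAFM}.

\section{The description of the subdifferential of the first order}

We put $x_0=0$ and assume that $f$ is Lipschitz near $0\in\R^n$. We write $B_r$ for the closed ball of radius $r$ centered at $0$, $\mu$ for the Lebesgue measure in the relevant dimension, and $\chi_K$ for the indicator of $K$. Constants $C$ depend only on $n$, unless a subscript shows further dependence.

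The class $\Xi$ of \cite{P} consists of the continuous set-valued mappings (SVM) $D(\cdot)$ with convex compact images such that, for small $x\ne0$:
\begin{enumerate}
\item $0\in{\rm int}(x+D(x))$;
\item ${\rm diam}\,D(x)\le k|x|$, where $k$ depends on $D(\cdot)$;
\item $D(\cdot)$ is constant on each annulus $\eps_{2i+1}<|x|<\eps_{2i}$, for some $\eps_i\downarrow0$;
\item the boundary of $D(x)$ depends on $x$ in a continuously differentiable way.
\end{enumerate}
The annuli are called the regions of constancy. Let
$$\varphi(x)=\frac1{\mu(D(x))}\int_{D(x)}f(x+y)\,dy .$$
The set $\Phi f(0)$ is the convex hull of all limits of $\varphi'(x_i)$, where $D(\cdot)\in\Xi$ and $x_i\to0$ in the regions of constancy.

Denote by $\K_k$ the family of convex bodies $K$ with $B_{1/k}\subset K\subset B_k$. We call a body smooth if its boundary is smooth and has positive curvature.

\begin{lem}\label{glue}
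If $x$ lies in a region of constancy of $D(\cdot)\in\Xi$, then $B_{|x|}\subset D(x)\subset B_{k|x|}$. Conversely, let $\vartheta\in\{\frac12,1\}$, $r_i\to+0$, and let $K_i\in\K_k$ be smooth. Then there are $D(\cdot)\in\Xi$ and points $x_i\to0$ in its regions of constancy such that $\vartheta x_i+D(x_i)=r_iK_i$ along a subsequence.
\end{lem}
{\bf Proof.} By conditions 1 and 3, $D(x)$ contains the sphere of radius $|x|$. Convexity and condition 2 give the first assertion.

For the second, pass to a subsequence with $r_{i+1}<r_i/4$. Take $|x_i|=r_i/(4k)$ and put $D_i=r_iK_i-\vartheta x_i\supset B_{3|x_i|}$. Let $0\le\zeta_i\le1$ be smooth, supported in $|x_i|/2<|x|<2|x_i|$, and equal to $1$ near the sphere $|x|=|x_i|$. Put $D(x)=\zeta_i(x)D_i+(1-\zeta_i(x))B_{2|x|}$ on these disjoint annuli and $D(x)=B_{2|x|}$ elsewhere. Conditions 1--4 hold. $\Box$

The Michel--Penot subdifferential $\p_{MP}F(0)$ is the convex compact set with the support function
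$$e\mapsto\sup_z\limsup_{r\to+0}\frac{F(rz+re)-F(rz)}r .$$
Introduce the radial mean
$$Rf(x)=n\int_0^1t^{n-2}\,(f(tx)-f(0))\,dt .$$
The operator $R$ does not increase Lipschitz constants, and it fixes linear functions.

\begin{thm}\label{first}
The closure of $\Phi f(0)$ equals $\p_{MP}(Rf)(0)$. Moreover, $\Phi f(0)=\{p\}$ if and only if $f$ is differentiable at $0$ and $f'(0)=p$.
\end{thm}
{\bf Proof.} Let $\mathcal T$ be the set of locally uniform limits of $(f(r_i\,\cdot)-f(0))/r_i$ as $r_i\to+0$. Every such sequence has a convergent subsequence, along which the gradients converge weakly$^*$. The set $\mathcal T$ is invariant under the dilations $g\mapsto g(t\,\cdot)/t$, and $R$ commutes with the dilations and with these limits. Hence the support function of $\p_{MP}(Rf)(0)$ is
$$\sup_{g\in\mathcal T}\sup_z\,[Rg(z+e)-Rg(z)]=\sup_{g\in\mathcal T}\ {\rm ess\,sup}\ \p_eRg .$$

In a region of constancy, $\varphi'(x)$ is the mean of $\nabla f$ over $x+D(x)$. By Lemma \ref{glue} the bodies $(x_i+D(x_i))/|x_i|$ are uniformly bounded and contain unit balls. So every limit of $\varphi'(x_i)$ is the mean of $\nabla g$, for some $g\in\mathcal T$, over a convex body $K\ni0$. By the same lemma, every such mean with smooth $K$ and $0\in{\rm int}\,K$ occurs. These bodies are dense among the bodies containing $0$. Thus the support function of $\Phi f(0)$ is the supremum of the means of $\p_eg$ over all $g\in\mathcal T$ and $K\ni0$.

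Fix $g$. For a.e.\ unit vector $\theta$ the function
$$\gamma(\theta,s)=ns^{-n}\int_0^st^{n-1}\p_eg(t\theta)\,dt$$
is continuous in $s>0$, and $\gamma(\theta,s)=\p_eRg(s\theta)$ a.e. If $s_K$ is the radial function of $K$, the mean of $\p_eg$ over $K$ equals
$$\frac1{n\mu(K)}\int_{S^{n-1}}\gamma(\theta,s_K(\theta))\,s_K(\theta)^n\,d\theta\le{\rm ess\,sup}\ \p_eRg .$$
By Lebesgue's differentiation theorem on the sphere, thin sectors of balls come arbitrarily close to this bound. So the two support functions coincide.

Consequently, $\Phi f(0)=\{p\}$ means that $Rg(z)=p\cdot z$ for all $g\in\mathcal T$. The identity $s^{n-1}Rg(s\theta)=n\int_0^st^{n-2}g(t\theta)\,dt$ shows that $Rg$ determines $g$. So the condition says that $\mathcal T$ consists of the function $p\cdot z$, which is differentiability. $\Box$

\section{The criterion for the subdifferential of the second order}

For $D(\cdot)\in\Xi$ put
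$$\psi(x)=\frac1{\mu(D(x))^2}\int_{D(x)}\int_{D(x)}f(x+y+z)\,dy\,dz .$$
The set $\Psi^2f(0)$ is the convex hull of all finite limits of $\psi''(x_i)$, where $D(\cdot)\in\Xi$ and $x_i\to0$ in the regions of constancy.

\begin{rem}\rm
Both averages are taken over $D(x)$. This is how $\psi$ is used in the proof of Theorem 3.1 of \cite{P}, where it depends on the values of $f$ on $x+2D(x)$. The displayed formulas of \cite{P} let the inner set vary with the outer variable, but then Theorem 3.2 of \cite{P} fails even for $f(x)=x^2$ on $\R$. Indeed, take $D(x)=[-2b(|x|),2b(|x|)]$, where $b$ is smooth and nondecreasing on $(0,\infty)$, $b(2s)=2b(s)$, $b=1$ near $1$, and $b'(3)>0$. Then $\varphi=x^2+\frac43b^2$, and the mean of $\varphi$ over $x+D(x)$ has the second derivative $2+\frac23b(3)b'(3)\ne2$ at all points $2^{-i}$.
\end{rem}

For a locally Lipschitz $v$, a compactly supported Lipschitz $\phi$ and a convex body $K$, write
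$$\langle v'',\phi\rangle=-\int\nabla v\otimes\nabla\phi,\qquad H(v,K)=\mu(K)^{-2}\langle v'',\chi_K*\chi_K\rangle,\qquad v_r(x)=\frac{v(rx)}{r^2}.$$
The matrix $H(v,K)$ is symmetric and linear in $v$, and it equals $v''$ for quadratic $v$. Also $H(v,rK)=H(v_r,K)$. It depends continuously on $K$, because
$$\nabla(\chi_K*\chi_K-\chi_L*\chi_L)=(\chi_K-\chi_L)*\nabla(\chi_K+\chi_L)$$
and the perimeters are locally bounded.

Put $d=n-1$. Take a unit vector $e$ as the last coordinate vector and write $K=\{(x,t):x\in\Omega,\ a_0(x)\le t\le a_1(x)\}$, where $\Omega\subset\R^d$. The functions $a_0$ and $-a_1$ are convex and lower semicontinuous. Since $\p_e^2(\chi_K*\chi_K)=\p_e\chi_K*\p_e\chi_K$, we have
\begin{equation}\label{graphs}
\mu(K)^2H(v,K)e\cdot e=\sum_{i,j=0}^1(-1)^{i+j}\int_\Omega\int_\Omega v(x+y,a_i(x)+a_j(y))\,dx\,dy .
\end{equation}
For $n=1$ the integrals are absent. In particular,
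\begin{equation}\label{sup}
\|H(v,K)\|\le C_k\sup_{B_{2k}}|v|\qquad(K\in\K_k).
\end{equation}

\begin{lem}\label{unif}
The set $\Psi^2f(0)$ is the convex hull of the finite limits of $H(f,r_iK_i)$, where $r_i\to+0$ and the $K_i$ lie in one family $\K_k$. It equals $\{A\}$ if and only if $H(f,rK)\to A$ as $r\to+0$, uniformly on every $\K_k$.
\end{lem}
{\bf Proof.} In a region of constancy, $\psi''(x)=H(f,x/2+D(x))$. The first assertion follows from Lemma \ref{glue} and approximation by smooth bodies. It implies the ``if'' part.

Let $\Psi^2f(0)=\{A\}$. Then $A$ is a limit of the above kind for all large $k$. Suppose that the convergence is not uniform for such a $k$. Then for some $\eps>0$ the continuous function $\|H(f,rK)-A\|$ takes values below and above $\eps$ on each connected set $(0,r_0)\times\K_k$. So it takes the value $\eps$ there. This gives an element of $\Psi^2f(0)$ at the distance $\eps$ from $A$, a contradiction. $\Box$

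For a vector $p$ and a symmetric matrix $A$ put $u(x)=f(x)-f(0)-p\cdot x-\frac12Ax\cdot x$ and
\begin{equation}\label{rho}
\rho(r)=\sup_{\Pi,\,\omega}\left|\int_\Pi\frac{u(rx)}{r^2}\,\omega(x)\,dS(x)\right| .
\end{equation}
Here $\Pi$ runs over all affine hyperplanes, and $\omega$ over the smooth functions supported in ${\rm int}\,B_1$ with $\|\omega\|_{C^{2n}}\le1$. For $n=1$ the integral is the value at a point.

\begin{lem}\label{nec}
If $\Psi^2f(0)=\{A\}$, then for some $p$ we have $\rho(r)\to0$, and $u_r\to0$ in the sense of distributions on ${\rm int}\,B_1$.
\end{lem}
{\bf Proof.} Let $\eps(r)$ be the supremum of $\|H(u,sK)\|$ over $s\le r$ and $K\in\K_{4\sqrt n}$. It does not depend on $p$, and $\eps(r)\to0$ by Lemma \ref{unif}. We work in arbitrary orthonormal coordinates; all estimates are uniform in their choice.

{\it Step 1: test functions.} Put $\Lambda_{c,t}(s)=(t-|s-c|)_+$ and
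$$T_{a,b}(s)=\chi_{[-a,b]}*\chi_{[-a,b]}(s)=(s+2a)_+-2(s-b+a)_++(s-2b)_+ .$$
Then
$$T_{a,b}+T_{a+t,b+t}-T_{a+t,b}-T_{a,b+t}=2\Lambda_{b-a,t}.$$
Apply this in each coordinate with $a=2$, $b=2+c_i$, where $|c_i|\le1$ and $0\le t_i\le1$. All boxes that arise belong to $\K_{4\sqrt n}$. Hence $\|\langle u_r'',\prod_i\Lambda_{c_i,t_i}(x_i)\rangle\|\le C\eps(r)$.

Let $G(s,y)$ be the Green function of $-d^2/ds^2$ on $[-1,1]$ with zero boundary values, extended by zero. Put $y'=2y-1$ for $y\ge0$ and $y'=2y+1$ for $y<0$. Comparing second derivatives, we get
$$G(\cdot,y)=\tfrac12\Lambda_{y,1-|y|}+\tfrac12G(\cdot,y').$$
Iteration represents $G(\cdot,y)$ as a convex combination of the functions $\Lambda_{c,t}$, convergent in the Lipschitz norm. Therefore
\begin{equation}\label{green}
\Big\|\Big\langle u_r'',\prod_iG(x_i,y_i)\Big\rangle\Big\|\le C\eps(r)\qquad(y\in[-1,1]^n).
\end{equation}
Every $\phi\in C_c^\infty((-1,1)^n)$ equals $(-1)^n\int\p_1^2\cdots\p_n^2\phi(y)\prod_iG(x_i,y_i)\,dy$. So
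\begin{equation}\label{test}
\|\langle u_r'',\phi\rangle\|\le C\eps(r)\|\phi\|_{C^{2n}} .
\end{equation}

{\it Step 2: the choice of $p$.} The vector fields $(\nabla u)(r\,\cdot)$ are bounded, and their derivatives $ru_r''$ tend to zero by (\ref{test}). So along some sequence $r_j\to0$ they converge weakly$^*$ on $B_{\sqrt n}$ to a constant. Choose $p$ so that this constant is zero.

For $m(r)=\int u(rx)\phi(x)\,dx$ we now have $m(+0)=0$, $m'(r_j)\to0$ and
$$m''(r)=\sum_{i,l}\langle\p_i\p_lu_r,x_ix_l\phi\rangle .$$
Using (\ref{test}) and integrating twice, we obtain
\begin{equation}\label{weak}
\Big|\int u_r\phi\Big|=r^{-2}|m(r)|\le C\eps(r)\|\phi\|_{C^{2n}} .
\end{equation}

{\it Step 3: hyperplanes.} Let $\omega\in C_c^\infty((-1,1)^{n-1})$, $\|\omega\|_{C^{2n}}\le1$, and $F(s)=\int u_r(s,x')\omega(x')\,dx'$. Represent $\omega$ by Green functions and use the $(1,1)$ entry of (\ref{green}). We get $|\langle F'',G(\cdot,y)\rangle|\le C\eps(r)$ for $|y|\le1$. This says that $F$ differs on $[-1,1]$ by at most $C\eps(r)$ from its affine interpolant at $\pm1$.

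Fix an even function $\beta\in C_c^\infty((-1,1))$, $\beta\ge0$, $\beta\not\equiv0$. Inequality (\ref{weak}) for $\phi=\beta(s)\omega(x')$ and $\phi=s\beta(s)\omega(x')$ bounds both coefficients of the interpolant by $C\eps(r)$. Thus $|F|\le C\eps(r)$ on $[-1,1]$. The coordinates were arbitrary, so $\rho(r)\le C\eps(r)$. $\Box$

We turn to sufficiency. In the next three lemmas $n=d+1\ge2$. The first of them shows that on every pair of small cubes one of the two graphs in (\ref{graphs}) can be replaced by a flat one.

\begin{lem}\label{flat}
Let $\Omega\subset B_1\subset\R^d$ be a convex body. Let each of the bounded functions $a,b$ on $\Omega$ be convex and lower semicontinuous, or the negative of such a function. Let $v\in C_c(\R^{d+1})$, $|v|\le1$, and suppose that $|\int_Qv(x,\ell(x))\,dx|\le\sigma$ for all cubes $Q$ and all affine functions $\ell$. Then for $0<\delta<1$
$$\Big|\int_\Omega\int_\Omega v(x+y,a(x)+b(y))\,dx\,dy\Big|\le C(\delta^{1/3}+\sigma\delta^{-d}).$$
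\end{lem}
{\bf Proof.} Mollification preserves the hypotheses, so let $v$ be smooth. We may assume that $\delta$ is smaller than a dimensional constant. Put $T=\delta^{-1/3}$.

{\it Step 1: reduction.} Take a grid of cubes of side $\delta$. Keep the cubes whose centers $c$ are farther than $2d\delta$ from the complement of $\Omega$. The discarded part of $\Omega$ has measure at most $C\delta$. For a kept cube put
$$w_b(Q)=\delta^{-1}\max_i|b(c+2d\delta e_i)-2b(c)+b(c-2d\delta e_i)| ,$$
and define $w_a(Q)$ in the same way. Let $\ell$ be a supporting affine function of $b$ at $c$. The function $|b-\ell|$ is convex and does not exceed $\delta w_b(Q)$ at the points $c\pm2d\delta e_i$. Their convex hull contains the cube of side $4\delta$ centered at $c$. Hence on $Q$
\begin{equation}\label{aff}
|b-\ell|\le\delta w_b(Q),\qquad{\rm Lip}(b-\ell)\le w_b(Q).
\end{equation}

We treat the pairs of cubes $Q\times Q'$ with $w_a(Q)\ge w_b(Q')$. The other pairs are treated by exchanging $a$ and $b$. Fix $Q'$, put $w=w_b(Q')$, and let $\ell$ correspond to $Q'$. Let $E$ be any union of kept cubes with $w_a(Q)\ge w$. Integration in $y$ first gives
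$$\Big|\int_E\int_{Q'}v(x+y,a(x)+\ell(y))\,dy\,dx\Big|\le C\sigma .$$
There are at most $C\delta^{-d}$ cubes $Q'$. So it remains to show that replacing $b$ by $\ell$ changes the integral over $E\times Q'$ by at most $C\delta^d/T$.

This is trivial for $w=0$, so let $w>0$. Replacing $v(z,t)$ by $v(z,t+\ell(z))$ and subtracting affine functions from $a$ and $b$, we may assume that $\ell=0$. Changing the sign of $t$, we may assume that $a$ is convex. Let $x_*$ be a minimum point of $a$, and put
$$S=\{x\in\Omega:a(x)\le a(x_*)+Tw\}.$$

{\it Step 2: $\mu(E\cap S)\le C/T$.} Call a cube deep if its center is farther than $1/T$ from the complement of $S$. The other cubes that meet $S$ lie within $2/T$ of the boundary of the convex set $S$. Their total measure is at most $C/T$.

On the set of points at distance at least $1/(2T)$ from the complement of $S$, the function $a$ is Lipschitz with the constant $2T^2w$. In a row of the grid parallel to $e_i$ the deep cubes are consecutive. Their second differences in the direction $e_i$ are nonnegative, and the sum of these telescopes to at most $4d$ first differences, each at most $C\delta T^2w$. Summing over the rows and over $i$, we get
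$$\sum_{Q\ \rm deep}w_a(Q)\le C\delta^{1-d}T^2w .$$
So the deep cubes of $E$ have total measure at most $C\delta T^2=C/T$. Thus $E\cap S$ contributes at most $C\delta^d/T$ to the error.

{\it Step 3: the set $E\setminus S$.} Fix $z=x+y$. Then $x$ runs over at most $3^d$ boxes contained in $z-Q'$, with $S$ removed. Use polar coordinates $x=x_*+s\theta$. Each ray meets each of these sets in an interval $I$ of length at most $\sqrt d\,\delta$. On $I$ put
$$\alpha(s)=a(x_*+s\theta),\qquad\beta(s)=b(z-x_*-s\theta).$$
Both $\alpha'$ and $\beta'$ are monotone. By convexity $\alpha'\ge Tw/s\ge Tw/2$, and by (\ref{aff}) $|\beta|\le\delta w$, $|\beta'|\le w$. We have
$$\int_I[v(z,\alpha+\beta)-v(z,\alpha)]s^{d-1}ds=\int_0^1\!\!\int_I\frac{s^{d-1}\beta}{\alpha'+\tau\beta'}\,\frac{d}{ds}v(z,\alpha+\tau\beta)\,ds\,d\tau .$$
Since $\alpha'+\tau\beta'\ge\alpha'/2$, the total variations on $I$ satisfy
$${\rm Var}\frac1{\alpha'+\tau\beta'}\le4\,{\rm Var}\frac1{\alpha'}+\frac{16}{(Tw)^2}{\rm Var}\,\beta'\le\frac C{Tw}.$$
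Let $s_0$ be the largest distance from $x_*$ to a point of $z-Q'$. The supremum and the variation of the fraction under the integral are at most $Cs_0^{d-1}\delta/T$. Integration by parts gives the same bound for the integral.

The directions of the rays that meet $z-Q'$ have measure at most $C(\delta/s_0)^{d-1}$. So the error for a fixed $z$ is at most $C\delta^d/T$. It remains to integrate over $z\in B_2$. $\Box$

To treat unbounded $u_r$ we use the Fourier transform. Fix a real even Schwartz function $P$ on $\R$ such that $\widehat P$ is supported in $\frac14\le|\tau|\le4$ and equals $1$ for $\frac12\le|\tau|\le2$. Put
$$\kappa=0\ \ (n=1),\qquad\kappa=1\ \ (n=2),\qquad\kappa=3\ \ (n\ge3).$$

\begin{lem}\label{lp}
Let $a$ be a bounded lower semicontinuous convex function on a convex body $\Omega\subset\R^d$. For $p\in\R^d$ put $a_p(x)=a(x)-p\cdot x-\min_y(a(y)-p\cdot y)$. Let $\nu_p$ be the image under $a_p$ of the Lebesgue measure on $\Omega$. Then for $N\ge2$
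$$\int_{\{p:\ \sup a_p\le N\}}\|P*\nu_p\|_{L^1(\R)}^2\,dp\le C\mu(\Omega)(\log N)^{\kappa-1}.$$
\end{lem}
{\bf Proof.} {\it Step 1: sublevel sets.} Put $S(p,t)=\{a_p\le t\}$ and $m_p(t)=\mu(S(p,t))$, and let $a_p(x_p)=0$. By convexity,
\begin{equation}\label{hom}
S(p,\lambda t)-x_p\subset\lambda\,(S(p,t)-x_p)\qquad(\lambda\ge1).
\end{equation}
We claim that
\begin{equation}\label{caps}
\int_{\R^d}m_p(t)^2\,dp\le Ct^d\mu(\Omega).
\end{equation}
Replacing $a$ by $a/t$, we may take $t=1$. The function $L(p)=\log\int_\Omega e^{p\cdot x-a(x)}dx$ is smooth and strictly convex, and $\nabla L$ maps $\R^d$ injectively into $\Omega$. Hence $\int\det L''\,dp\le\mu(\Omega)$. The matrix $L''(p)$ is the covariance matrix of the probability density proportional to $e^{-a_p}$. This density does not exceed $e/m_p(1)$. By Chebyshev's inequality, half of its mass lies in an ellipsoid of volume $C(\det L''(p))^{1/2}$. So $m_p(1)^2\le C\det L''(p)$, which proves (\ref{caps}).

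{\it Step 2: $d=1$.} Here $m_p$ is concave on $[0,\infty)$. So on $(1,\infty)$ the measure $\nu_p$ has a nonincreasing density bounded by $m_p(1)$. Its remaining part has mass $m_p(1)$. Since $P$ is the derivative of a Schwartz function, $\|P*\nu_p\|_1\le Cm_p(1)$. Now apply (\ref{caps}).

{\it Step 3: reduction for $d\ge2$.} Put $J_h(p)=\int_h^{2h}|P*\nu_p|^2dt$. If $\sup a_p\le N$, the integral of $|P*\nu_p|$ outside $[1,2N]$ is at most $C\int(1+s)^{-d-1}d\nu_p(s)\le Cm_p(1)$, by (\ref{hom}). Hence
$$\|P*\nu_p\|_1\le Cm_p(1)+\sum_{h=2^j,\ 1\le h\le2N}(hJ_h(p))^{1/2}.$$
The sum has $O(\log N)$ terms. By Minkowski's inequality it suffices to prove
\begin{equation}\label{shell}
\int_{\R^d}J_h(p)\,dp\le C\mu(\Omega)/h\qquad(h\ge1).
\end{equation}

Fix $h$. Put $c=10^{-5}d^{-2}$, $S_p=S(p,h/4)$ and
$$E_p=\{q:\ |q\cdot(x-y)|\le ch\ \mbox{ for all }x,y\in S_p\}.$$
For $q\in E_p$, inclusion (\ref{hom}) gives $|q\cdot(x-x_p)|\le c(h+4a_p(x))$ on $\Omega$. Therefore
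\begin{equation}\label{stab}
|a_{p+q}-a_p|\le2ch+4c\,a_p .
\end{equation}
It follows that $S(p,h/8)\subset S_{p+q}\subset S(p,h/2)$. By (\ref{hom}), $\frac12E_p\subset E_{p+q}\subset2E_p$. In particular, every $p\in p'+\frac12E_{p'}$ satisfies $p'-p\in E_p$ and $\mu(E_p)\le2^d\mu(E_{p'})$. Fubini's theorem now gives
$$\int J_h(p')\,dp'\le4^d\int\frac1{\mu(E_p)}\int_{E_p}J_h(p+q)\,dq\,dp .$$
So (\ref{shell}) follows from (\ref{caps}) and the two estimates
\begin{equation}\label{loc}
\mu(E_p)\mu(S_p)\ge h^d/C,\qquad\int_{E_p}J_h(p+q)\,dq\le C\mu(S_p)/h .
\end{equation}

{\it Step 4: proof of (\ref{loc}).} Both estimates are invariant under affine changes of $x$. By John's theorem we may assume that $B_1\subset S_p\subset B_d$. Then $B_{ch/(2d)}\subset E_p\subset B_{ch}$, which gives the first estimate.

Fix $\zeta\in C_c^\infty((\frac13,5))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac12,4]$. For $q\in E_p$ let $\tilde\nu_q$ be the image of $\zeta(a_p/h)\chi_\Omega\,dx$ under $a_{p+q}$. By (\ref{stab}), the nonnegative measure $\nu_{p+q}-\tilde\nu_q$ vanishes on $[3h/4,3h]$. By (\ref{hom}), its mass on $[0,t]$ is at most $C(1+t/h)^d$. So its convolution with $P$ is $O(h^{-d-2})$ on $[h,2h]$, and it contributes at most $C/h$ to the integral in (\ref{loc}).

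Put $W_\tau=\chi_\Omega\,\zeta(a_p/h)e^{-i\tau a_p}$. The Fourier transform of $\tilde\nu_q$ at $\tau$ has the modulus $|\widehat W_\tau(-\tau q)|$. By Plancherel's theorem it remains to show that $\int_{B_{4ch}}|\widehat W_\tau|^2\le C/h$ for $\frac14\le|\tau|\le4$. By duality, it is enough to prove
\begin{equation}\label{dual}
\Big|\int W_\tau F\Big|\le Ch^{-1/2}\|F\|_2
\end{equation}
for Schwartz functions $F$ with $\widehat F$ supported in $B_{4ch}$.

By (\ref{hom}), $W_\tau$ vanishes outside $B_{40d}$. Consider a ray $s\theta$, $s>0$. Since $a_p(0)\le h/4$, its part where $h/3\le a_p\le5h$ is an interval. There the derivative of $a_p(s\theta)$ is nondecreasing and is at least $h/(480d)$. Put
$$\beta(s)=\Big(\frac{\sin cs}{cs}\Big)^d,\qquad F_\theta(s)=s^{d-1}\beta(s)F(s\theta)\qquad(s\in\R).$$
On $[0,40d]$ the function $1/\beta$ is monotone and bounded. The support of $\widehat F_\theta$ lies in $|\xi|\le(4+d)ch\le h/(3840d)$, and
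$$\|F_\theta\|_2^2\le C\int_\R|F(s\theta)|^2|s|^{d-1}ds .$$
For these $\xi$ the phase $\xi s-\tau a_p(s\theta)$ has, on the above interval, a monotone derivative of modulus at least $h/(3840d)$. The supremum and the variation of the amplitude $\zeta(a_p/h)/\beta$ are at most $C$. Integration by parts (van der Corput's lemma) gives
$$\Big|\int_0^{40d}W_\tau(s\theta)\beta(s)^{-1}e^{i\xi s}ds\Big|\le C/h .$$
By Fourier inversion for $F_\theta$,
$$\Big|\int_0^\infty W_\tau(s\theta)F(s\theta)s^{d-1}ds\Big|\le Ch^{-1}\|\widehat F_\theta\|_1\le Ch^{-1/2}\|F_\theta\|_2 .$$
Integration in $\theta$ and the Cauchy--Schwarz inequality give (\ref{dual}). $\Box$

\begin{lem}\label{radon}
Let $v$ be supported in $B_1$ and have the Lipschitz constant $L$. Suppose that its integrals over all hyperplanes do not exceed $\sigma$ in modulus. Then for every convex body $K\subset B_1$
$$\|\langle v'',\chi_K*\chi_K\rangle\|\le C\sigma+C\sum_{j\ge1}j^{\kappa-1}\min(\sigma,2^{-j}L).$$
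\end{lem}
{\bf Proof.} After mollification we may assume that $v\in C_c^\infty(B_2)$. Then
$$\langle v'',\chi_K*\chi_K\rangle=-(2\pi)^{-n}\int\xi\otimes\xi\ \widehat v(\xi)\,\overline{\widehat\chi_K(\xi)}^{\,2}\,d\xi .$$
Split $\R^n$ into $n$ regions according to the largest $|\xi_i|$. It suffices to treat the last one. There $\xi=\tau(-p,1)$, $p\in[-1,1]^d$, and $d\xi=|\tau|^dd\tau\,dp$. We have $\widehat v(\xi)=\widehat V_p(\tau)$, where
$$V_p(t)=\int v(x,t+p\cdot x)\,dx,\qquad|V_p|\le\sigma,\qquad{\rm Lip}\,V_p\le CL .$$
In the notation of (\ref{graphs}), $i\tau\widehat\chi_K(\xi)=\widehat w_p(\tau)$, where $w_p$ is the difference of the images of $\chi_\Omega\,dx$ under $a_0-p\cdot x$ and $a_1-p\cdot x$.

Take a smooth $\gamma$ supported in $\frac12\le|\tau|\le2$ with $\sum_{j\ge1}\gamma(2^{-j}\tau)=1$ for $|\tau|\ge2$. The remaining low frequencies contribute at most $C\sigma$, since $|\widehat v|\le4\sigma$.

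Let $\lambda=2^j$, $P_\lambda=\lambda P(\lambda\,\cdot)$ and $\widehat M_\lambda(\tau)=|\tau|^d\gamma(\tau/\lambda)$. Since $M_\lambda$ has zero integral, $\|M_\lambda*V_p\|_\infty\le C\lambda^d\min(\sigma,L/\lambda)$. Up to a bounded matrix factor, the $j$-th part of the integral in $\tau$ equals
$$\int(M_\lambda*V_p)\,\big((P_\lambda*w_p)*(P_\lambda*w_p)\big)\,dt .$$
So the $j$-th part of the whole integral is at most
$$C\min(\sigma,L/\lambda)\ \lambda^d\int_{[-1,1]^d}\|P_\lambda*w_p\|_1^2\,dp .$$
Take $\lambda t$ and $\lambda p$ as new variables, and apply Lemma \ref{lp} to $\lambda a_0$ and $-\lambda a_1$ with $N=C\lambda$. This gives $\lambda^d\int\|P_\lambda*w_p\|_1^2\,dp\le Cj^{\kappa-1}$. $\Box$

We can now prove the main result.

\begin{thm}\label{main}
Let $f$ be Lipschitz near $0\in\R^n$, let $A$ be a symmetric matrix, and let $u$, $\rho$ be as in (\ref{rho}).

\noindent{\rm(a)} If $\Psi^2f(0)=\{A\}$, then $f$ is differentiable at $0$, and for $p=f'(0)$
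$$\rho(r)\to0,\qquad u(x)=o(|x|^{1+1/n}).$$
{\rm(b)} If $f(x)=f(0)+p\cdot x+O(|x|^2)$, then $\Psi^2f(0)=\{A\}$ if and only if $\rho(r)\to0$.

\noindent{\rm(c)} If $\rho(r)|\log r|^\kappa\to0$ for some $p$, then $\Psi^2f(0)=\{A\}$.
\end{thm}
{\bf Proof.} Fix a smooth $\omega_0$ supported in ${\rm int}\,B_1$ and equal to $1$ on $B_{1/2}$. Put $v=\omega_0u_r$. Then ${\rm Lip}\,v\le C_u/r$, and the integrals of $v$ over hyperplanes are at most $C\rho(r)$ in modulus.

(a) Take $p$ from Lemma \ref{nec}, so that $\rho(r)\to0$. Let $\eta\in C_c^\infty(\R^n)$ be radial with $\int\eta=1$, and put $\eta^h=h^{-n}\eta(\cdot/h)$. Fourier inversion in polar coordinates gives $\eta(x)=\int_{S^{n-1}}g(x\cdot\theta)\,d\theta$, where $\widehat g(\tau)$ is a constant multiple of $|\tau|^{n-1}\widehat\eta(\tau e_1)$. This function and its derivative belong to $L^2(\R)$, so $g\in L^1(\R)$. Integrating first over the hyperplanes orthogonal to $\theta$, we get $|v*\eta^h|\le C\rho(r)h^{1-n}$. Hence
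$$|v|\le C\rho(r)h^{1-n}+C_uh/r\qquad(h>0).$$
Take $h=(r\rho(r))^{1/n}$, or let $h\to0$ if $\rho(r)=0$. We obtain
$$\sup_{B_{r/2}}|u|\le C_u\,\rho(r)^{1/n}\,r^{1+1/n}.$$
This proves the estimate of $u$. In particular, $f'(0)=p$.

(b) and (c). The necessity in (b) follows from (a). For $n=1$ the condition $\rho(r)\to0$ gives $u=o(x^2)$, and sufficiency follows from (\ref{sup}) and Lemma \ref{unif}. Let $n\ge2$. For $K\in\K_k$ put $K'=K/(4k)\subset B_{1/4}$. Then
$$H(f,rK')-A=H(v,K').$$
By Lemma \ref{unif} it suffices to show that $\langle v'',\chi_{K'}*\chi_{K'}\rangle\to0$ uniformly in $K'$.

In case (b), $|v|\le M$ with $M$ independent of $r$. Let $\Gamma$ be a convex subset of a hyperplane section of $B_1$. Mollify its indicator inside the hyperplane at a scale $\tau<1$. The error in $L^1$ is at most $C\tau$, and the $C^{2n}$ norm of the result is at most $C\tau^{-2n}$. So
$$\Big|\int_\Gamma v\,dS\Big|\le CM\tau+C\tau^{-2n}\rho(r).$$
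Thus these integrals tend to zero uniformly in $\Gamma$, and $v/M$ satisfies the hypothesis of Lemma \ref{flat} with $\sigma=\sigma(r)\to0$. Apply that lemma to the four terms of (\ref{graphs}). Let $r\to0$ and then $\delta\to0$. Since $e$ is arbitrary and the matrix is symmetric, (b) follows.

In case (c), apply Lemma \ref{radon} and split the sum at $2^j=r^{-2}$. The resulting bound is $C\rho(r)|\log r|^\kappa+C_ur|\log r|^{\kappa-1}$, which tends to zero. $\Box$

If $f$ is twice differentiable at $0$, then $u=o(|x|^2)$ and $\rho(r)\to0$. So (b) contains Theorem 3.2 of \cite{P}. Example \ref{ex2} shows that it is strictly stronger for $n\ge2$. Examples \ref{ex3} and \ref{ex4} prove the sharpness claims of the introduction.

\section{Application to optimality conditions}

The necessary condition of the second order holds whenever $\Psi^2f(0)$ is one matrix, although $f$ may have no expansion of the second order.

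\begin{thm}
If $0$ is a local minimum point of $f$ and $\Psi^2f(0)=\{A\}$, then $f'(0)=0$ and $A$ is positive semidefinite.
\end{thm}
{\bf Proof.} By Theorem \ref{main}(a) the derivative $f'(0)$ exists, and so it vanishes. For a nonnegative $\phi\in C_c^\infty({\rm int}\,B_1)$, Lemma \ref{nec} gives
$$0\le\int\frac{f(rx)-f(0)}{r^2}\,\phi(x)\,dx\to\frac12\int(Ax\cdot x)\,\phi(x)\,dx .$$
Hence $Ax\cdot x\ge0$ for all $x$. $\Box$

The corresponding sufficient condition, Theorem 4.3 of \cite{P}, needs an additional hypothesis (see Example \ref{ex2}). The following one is enough.

\begin{thm}
Let $n=1$, or let one of the functions $\pm f+M|x|^2$ be convex near $0$ for some $M$. Then $\Psi^2f(0)=\{A\}$ if and only if $u=o(|x|^2)$ for some $p$. If this holds, $0\in\Phi f(0)$ and $A$ is positive definite, then $0$ is a strict local minimum point.
\end{thm}
{\bf Proof.} The ``if'' part and the case $n=1$ are contained in Theorem \ref{main}. In the other case, let $\Psi^2f(0)=\{A\}$. For a suitable sign and a fixed $M'$, the functions $\pm u_r+M'|x|^2$ are convex on $B_1$ for small $r$. By Lemma \ref{nec} they converge to $M'|x|^2$ as distributions. Convex functions that converge as distributions converge locally uniformly. Hence $u=o(|x|^2)$. Finally, $0\in\Phi f(0)$ means $p=0$ by Theorem \ref{first}, and the last assertion follows from the expansion. $\Box$

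\section{Calculus for one-element subdifferentials}

\begin{thm}
Let $f_1,\dots,f_m$ be Lipschitz near $0$ and $\Psi^2f_i(0)=\{A_i\}$. Then $\Psi^2(f_1+g)(0)=A_1+\Psi^2g(0)$ for every Lipschitz $g$. If $\Theta\in C^2(\R^m)$ and $f=\Theta(f_1,\dots,f_m)$, then
$$\Psi^2f(0)=\Big\{\sum_i\p_i\Theta\,A_i+\sum_{i,j}\p_i\p_j\Theta\ f_i'(0)\otimes f_j'(0)\Big\},$$
where the derivatives of $\Theta$ are taken at $(f_1(0),\dots,f_m(0))$.
\end{thm}
{\bf Proof.} The first formula follows from Lemma \ref{unif} and the linearity of $H$. By Theorem \ref{main}(a) the vectors $p_i=f_i'(0)$ exist. So
$$f(x)=f(0)+\sum_i\p_i\Theta\,(f_i(x)-f_i(0))+\frac12\sum_{i,j}\p_i\p_j\Theta\,(p_i\cdot x)(p_j\cdot x)+o(|x|^2).$$
Apply $H(\cdot,rK)$, estimate the last term by (\ref{sup}), and use Lemma \ref{unif}. $\Box$

In the following examples $n\ge2$ and $f(0)=0$.

\begin{ex}\label{ex1}\rm
In \cite{P}, $Df(0)$ denotes the convex hull of the limits of $\alpha^{-1}\int_0^\alpha\nabla f(c(t))\,dt$, $\alpha\to+0$, along smooth curves $c(t)=t\theta+o(t)$ with $|\theta|=1$. Theorem 2.2 there states that $\Phi f(0)=Df(0)$. Both inclusions can fail.

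For $f=|x|\sin\log|x|$ the above mean is $\theta\sin\log\alpha+o(1)$, so $Df(0)=B_1$. But $Rf={\rm Im}\,\big(n|x|^{1+i}/(n+i)\big)$. By Theorem \ref{first} the closure of $\Phi f(0)$ is the ball of radius $n\sqrt{2/(n^2+1)}>1$.

For the Lipschitz function $f=|x|^2\sin(x_2/|x|^2)$ we have $f'(0)=0$, so $\Phi f(0)=\{0\}$. But $\nabla f(te_1)=e_2$ for $t>0$, so $e_2\in Df(0)$.
\end{ex}

\begin{ex}\label{ex2}\rm
Let $f=\frac12|x|^2+|x|^2\cos(1/|x|)$, $p=0$ and $A=I$. The function $f$ is locally Lipschitz, and $u_r=|x|^2\cos(1/(r|x|))$. On a hyperplane at distance $c\le1$ from $0$, use polar coordinates with radius $s$ about the point nearest to $0$. The part $s\le2\tau$ contributes $O(\tau)$ to (\ref{rho}). For $\tau\le s\le1$ the phase $(c^2+s^2)^{-1/2}$ is smooth and its derivative is bounded away from zero, uniformly in $c$. So integration by parts bounds the other part by $C_\tau r$.

Thus $\rho(r)\to0$, and $\Psi^2f(0)=\{I\}$ by Theorem \ref{main}(b). Also $\Phi f(0)=\{0\}$. However, $f$ is not twice differentiable at $0$, and $0$ is not a local minimum point.
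\end{ex}

\begin{ex}\label{ex3}\rm
The remainder in Theorem \ref{main}(a) cannot be improved. Let $\frac14\ge\eps_j\downarrow0$ arbitrarily slowly, and put
$$r_j=2^{-j},\qquad h_j=\eps_jr_j^{1+1/n},\qquad f(x)=\sum_{j\ge1}(h_j-|x-r_je_1|)_+ .$$
The supports are disjoint, so $f$ is Lipschitz. The gradient of $\chi_K*\chi_K$ is bounded by the perimeter of $K$. Hence for $K\in\K_k$
$$\|H(f,rK)\|\le C_kr^{-n-1}\int_{B_{2kr}}|\nabla f|\le C_kr^{-n-1}\sum_{r_j\le3kr}\eps_j^nr_j^{n+1}\to0 .$$
So $\Psi^2f(0)=\{0\}$ and $f'(0)=0$, while $f(r_je_1)=\eps_jr_j^{1+1/n}$.
\end{ex}

\begin{ex}\label{ex4}\rm
We show that the growth condition in Theorem \ref{main}(b) and one logarithm in (c) are needed. First let $n=2$. Take $r_j=4^{-j}$ and a sequence $\tau_j\to0$ with $\tau_1=\frac12$ and $\tau_j/2\le\tau_{j+1}\le\tau_j$. Put $l_j=\log(1/\tau_j)$ and
$$V_j(s)=\big(\min(s^{-1/2},\tau_j^{-3/2}s)-1\big)_+\quad(s>0),\qquad V_j(s)=0\quad(s\le0),$$
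$$f(x)=\sum_{j\ge1}\frac{r_j^2}{l_j}\,V_j\Big(4-\frac{|x|^2}{r_j^2}\Big).$$
The terms are supported in the disjoint annuli $\sqrt3\,r_j\le|x|\le2r_j$. Their Lipschitz constants are at most $Cr_j\tau_j^{-3/2}\le C$.

The integral of $(4-|x|^2)^{-1/2}$ over any chord of $B_2$ equals $\pi$. So the integral of the $j$-th term over any line is at most $\pi r_j^3/l_j$. Let $j(r)$ be the first index with $r_j\le r$. For $p=0$ and $A=0$ we get
\begin{equation}\label{exb}
\rho(r)\le C/l_{j(r)}\to0,\qquad\sup_{B_r}|f|\le Cr^2\tau_{j(r)}^{-1/2}.
\end{equation}

The radial derivative of $g=\chi_{B_1}*\chi_{B_1}$ in $B_2$ is $-\sqrt{4-|x|^2}$. Hence
$$\Delta g=\frac{2|x|^2-4}{|x|\sqrt{4-|x|^2}}\,\chi_{B_2}.$$
This is at least $(4-|x|^2)^{-1/2}$ for $\sqrt3\le|x|<2$, and at least $-2/|x|$ everywhere. In the integral $\int f_{r_j}\Delta g$, the terms of $f$ with indices $i<j$ contribute nothing. Those with $i>j$ contribute at least $-C\sum_{i>j}(r_i/r_j)^3/l_i$. Therefore
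$$\pi^2\,{\rm tr}\,H(f,r_jB_1)\ge\frac\pi{l_j}\int_{\tau_j}^1(s^{-1/2}-1)s^{-1/2}ds-\frac C{l_j}\to\pi .$$
By Lemma \ref{unif}, $\Psi^2f(0)\ne\{0\}$.

For $n\ge3$ take the same function of $(x_1,x_2)$, and replace the disc by its product with $[-1,1]^{n-2}$. The trace does not change. The estimates (\ref{exb}) remain true, because every hyperplane is a union of parallel lines, each parallel to the $(x_1,x_2)$-plane.

The sequence $\tau_j$ may tend to zero arbitrarily slowly. So $O(|x|^2)$ in (b) cannot be replaced by $O(M(|x|)|x|^2)$ for any function $M$ with $M(r)\to\infty$ as $r\to0$. For $\tau_j=2^{-j}$ we have $\rho(r)=O(1/|\log r|)$. So this condition is not sufficient for any $n\ge2$, and (c) is optimal in the plane.
\end{ex}

\bigskip
\noindent{\bf Summary}

\medskip
The Steklov subdifferential of the first order is, up to closure, the Michel--Penot subdifferential of a radial mean. It has one element exactly at points of differentiability. When the Taylor remainder is $O(|x|^2)$, the subdifferential of the second order has one element exactly when the expansion of the second order holds in the mean over hyperplanes. For all Lipschitz functions the same criterion is valid up to a logarithmic factor, and the sharp pointwise remainder is $o(|x|^{1+1/n})$.

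\end{document}
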